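# The Price of Connectionist Model Generation: A Nearly Linear Lower Bound for Distributed Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-order core method stores the truth values of many ground atoms in a few real numbers and lets a neural network apply a logic program to these numbers. We ask whether some choice of embedding makes such networks substantially smaller than those obtained by grounding. For embeddings which are fixed before the program is known, the answer is negative. We exhibit four acyclic programs with unary predicates such that one of them needs $n^{1-o(1)}$ units to perform a single inference step on the first $n$ terms. This holds for every embedding shared by the four programs which represents interpretations by distinct points or by disjoint boxes of equal size. Grounding needs $O(n)$ units. For piecewise polynomial units with bounded degree and boundedly many pieces, nothing is assumed about depth, weights or precision. For sigmoidal and radial basis units, we assume that weights, activations and inverse tolerance are at most $2^{2^{n^{o(1)}}}$. We also show that the bound fails if the embedding is tailored to one program, and for clauses which have a single variable and no function symbols.

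*Key words:* Neural-Symbolic Integration, Core Method, First-Order Logic Programs, Distributed Representations, Lower Bounds

## 1. Introduction

A first-order rule speaks about arbitrarily many objects at once. A neural network which implements it usually devotes separate units to each ground instance. McCarthy [16] described this limitation as a *propositional fixation*, and overcoming it is a central aim of neural-symbolic integration [2]. Distributed representations suggest a way out. If many facts are superposed in a short vector, then a small network might transform all of them together, without taking the vector apart [6].

Bader, Hitzler and Hölldobler [3], building on [13], made this idea precise for logic programs. Interpretations are embedded into $\mathbb{R}^m$, a feed-forward network, the *core*, applies the program once, and recurrent connections iterate the core in order to generate a model. The embedding is chosen first, and the program is then acquired by training. The cores of [3] have few input units, but exponentially many hidden units in the number of atoms represented. The propositional core method [12], applied to the relevant ground clauses, needs only linearly many. However, [3] uses just one family of embeddings and one architecture. Is there a better embedding, under which deep networks apply first-order rules with far fewer units than there are atoms?

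Counting bits does not settle this question, because a single real number can hold any interpretation. Moreover, embeddings can be surprisingly helpful. We will see that every single acyclic program has an embedding under which $O(\sqrt n)$ units process $n$ atoms. For clauses with one variable and no function symbols, a constant number of units suffices.

Nevertheless, we prove that an embedding which has to serve four particular small programs saves at most a factor $n^{o(1)}$ over grounding. We require one pass through the core per inference step, correctness on all interpretations, and codes which are points or boxes of a common size. An interpretation may have many codes, up to $2^{n^{0.99}}$ for example. The embedding need not be linear, compositional or efficiently computable. The reason for the bound is a conflict between linear algebra over the two-element field, which the programs can express, and linear algebra over the reals, which governs the derivatives of a network.

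After the preliminaries in Section 2, we state the main theorem in Section 3. Section 4 contains the geometric part of the proof. Section 5 applies it to logic programs and extends it to smooth units. Section 6 shows what happens if assumptions are dropped. Further and related work are discussed in Sections 7 and 8, and we conclude in Section 9.

## 2. Technical Preliminaries

We write $|x|$ for the Euclidean norm, $\|x\|$ for the maximum norm, $\mathbb{B}$ for the closed Euclidean unit ball of $\mathbb{R}^m$, and $Q_t(y)$ for the box $\{x \mid \|x-y\|\le t\}$. The two-element field is $\mathbb{F}_2$, and $\log$ has base 2. Constants in $O(\cdot)$ are absolute. We use three classical facts, for which we refer to [5,9].

- *Bézout's inequality.* A system of $Z$ real polynomial equations of degree at most $d$ in $Z$ unknowns has at most $d^Z$ solutions with invertible Jacobian matrix.
- *Sard's theorem.* Almost every point of the target of a $C^\infty$ map is a regular value.
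- *The area formula.* For a smooth map from an $m$-dimensional manifold to $\mathbb{R}^m$, the integral of the absolute Jacobian equals the integral over $\mathbb{R}^m$ of the number of regular preimages.

### 2.1. Logic Programs

A *program* $P$ is a finite set of clauses $A\leftarrow L_1\wedge\dots\wedge L_k$, with an atom $A$ and literals $L_i$. An *interpretation* is a set of ground atoms. The operator $T_P$ sends $I$ to the set of heads of those ground instances of clauses whose bodies hold in $I$. We call $P$ *acyclic* with respect to an enumeration of the ground atoms if, in each ground instance, all body atoms precede the head. In this case $T_P$ induces an operator on each initial segment of the enumeration. These are the operators implemented in [3].

Our language has a constant $0$, a unary function symbol $s$, and unary predicates $data$, $acc$ and $cur$. Let $\mathcal{B}_n$ consist of the $3n$ atoms with arguments $s^i(0)$, $i<n$. Let $\mathcal{I}_n$ be its power set, and put $T_{P,n}(I)=T_P(I)\cap\mathcal{B}_n$ for $I\in\mathcal{I}_n$.

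**Example 1** The following four programs will be used throughout. We abbreviate $s(X)$ by $sX$.

$$\begin{array}{ll}
\mathsf{Right}: & data(sX)\leftarrow data(X).\quad acc(ssX)\leftarrow acc(X).\quad cur(ssX)\leftarrow cur(X).\\[3pt]
\mathsf{Left}: & data(ssX)\leftarrow data(X).\quad acc(sX)\leftarrow acc(X).\quad cur(sX)\leftarrow cur(X).\\[3pt]
\mathsf{Add}: & data(sX)\leftarrow data(X).\quad cur(sX)\leftarrow cur(X).\\
& acc(sX)\leftarrow acc(X)\wedge\neg data(X).\\
& acc(sX)\leftarrow cur(X)\wedge\neg acc(X)\wedge data(X).\\[3pt]
\mathsf{Store}: & data(sX)\leftarrow data(X)\wedge\neg cur(X).\quad data(sX)\leftarrow acc(X).\\
& cur(sX)\leftarrow cur(X).
\end{array}$$

All four are acyclic if atoms are enumerated by increasing depth. ⋆

### 2.2. Artificial Neural Networks

Since we are after a lower bound, we adopt a generous notion of network.

**Definition 2** *Let $\Delta\ge2$. A* network *of* size *$N$ and* type *$\Delta$ is a sequence of $N$ units. The first ones are the inputs. Each later unit has a list of at most $\Delta$ real polynomials of degree at most $\Delta$ in the values of the earlier units. It takes the value of one of these polynomials, selected by an arbitrary function of the network's input. Some units are designated as outputs.*

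*Fixing one polynomial for each unit yields a polynomial map, called a* branch. *A network in which all lists have length one is a* circuit.

A network has at most $\Delta^N$ branches. Depth, fan-in and coefficients are unrestricted.

**Example 3** Linear, threshold and rectifier units, as well as products of two weighted sums, have type 2. So have winner-take-all units, however the winner is determined, because they select between the constants 0 and 1. Saturated linear and triangular units have type 4. ⋆

## 3. Embeddings and Cores

A core can be iterated if it turns every admissible representation of an interpretation into an admissible representation of the next one.

**Definition 4** *An* embedding *with* tolerance *$\varepsilon\ge0$ and* redundancy *$\rho\ge0$ assigns to each $I\in\mathcal{I}_n$ a non-empty set $e(I)\subset\mathbb{R}^m$ of at most $2^\rho$* code points, *such that the* regions
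$$C(I)=\bigcup_{y\in e(I)}Q_\varepsilon(y)$$
*are pairwise disjoint. A* core *for $P$ is a network with $m$ inputs and $m$ outputs which maps $C(I)$ into $C(T_{P,n}(I))$ for all $I\in\mathcal{I}_n$.*

The same terms will be used for other finite sets of atoms. For $\varepsilon=\rho=0$, an embedding is simply an injective map, and a core has to be correct on the code points only. We do not ask for a network which encodes or decodes.

**Example 5** The hyper-squares of a given level in [3] are disjoint boxes of equal size. They form an embedding with $\rho=0$, and the winner-take-all networks constructed there are cores of type 2.

The propositional method [12] embeds $\mathcal{I}_n$ as $\{0,1\}^{3n}$ and uses one threshold unit per ground clause and per output atom. For the programs of Example 1, it gives cores of size $O(n)$ and type 2, with tolerance $1/8$. ⋆

Our main result says that the second construction is nearly optimal.

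**Theorem 6** *There is a constant $c$ such that the following holds for all sufficiently large $n$. Suppose that the four programs of Example 1 have cores of size at most $N$ and type $\Delta$ under one embedding of $\mathcal{I}_n$, with redundancy $\rho$ and with any dimension and tolerance. Then*
$$N\log\Delta+\rho\ \ge\ n\cdot2^{-c\sqrt{\log n\,\log\log n}}.$$

In particular, consider a learning system with units of bounded type and one code point per interpretation. If its embedding is fixed before training, and each of the four programs is a possible target, then it needs $n^{1-o(1)}$ units, whatever its training algorithm.

## 4. A Lower Bound for Parity Towers

In this section we put logic programs aside. Fix integers $b\ge2$ and $r,\ell\ge1$, and let $K=2^b$. For $0\le j\le r$, let $X_j$ be the set of matrices over $\mathbb{F}_2$ with $b^{r-j}$ rows and $\ell$ columns. For $j<r$, a matrix $z\in X_j$ splits into $b$ blocks $z^1,\dots,z^b\in X_{j+1}$ of consecutive rows. For $u=(u^1,\dots,u^b)\in\mathbb{F}_2^b$ we put
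$$u\cdot z=u^1z^1+\dots+u^bz^b\in X_{j+1}.$$

**Definition 7** *A* parity tower *consists of non-empty sets $e_j(z)\subset\mathbb{R}^m$ of at most $2^\rho$ points, for $j\le r$ and $z\in X_j$, and of networks $\mathcal{N}_{j,u}$ of size at most $S$ and type $\Delta$, for $j<r$ and $u\in\mathbb{F}_2^b$, with the following properties.*

*(T1) If $j<r$, $y\in e_j(z)$ and $x\in Q_1(y)$, then for each $u$ there are a branch $f$ of $\mathcal{N}_{j,u}$ and a point $y'\in e_{j+1}(u\cdot z)$ with $f(x)\in Q_2(y')$.*

*(T2) If $y\in e_r(z)$, $y'\in e_r(z')$ and $z\ne z'$, then $Q_1(y)\cap Q_1(y')=\emptyset$.*

Note that $m\le S$, since input units are counted.

**Theorem 8** *Every parity tower with $(16/\sqrt K)^r\,m<1$ satisfies*
$$\ell=O\big(rK(\rho+S\log(\Delta rKS))\big).$$

### 4.1. The Underlying Intuition

Let $H$ be a hyperplane of $\mathbb{F}_2^b$ and let $u\notin H$. Knowing $w\cdot z$ for all $w\in H$ reveals nothing about $u\cdot z$. Real linear maps behave differently. Among $K$ such maps on $\mathbb{R}^m$, those indexed by a suitable hyperplane determine some other one up to $O(m/\sqrt K)$ dimensions. We apply this to the derivatives of the networks. If no dimension remains, the code of $u\cdot z$ can hardly move while the codes of the $w\cdot z$ are held fixed. For a small network this is possible at few values only, whereas $u\cdot z$ takes very many.

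Removing all dimensions at once would need $K>m^2$ networks, and their total size would make the conclusion void. We therefore use a small $K$ and $r$ stages. Each stage divides the dimension by about $2^{b/2}$, but the amount of data only by $b$. The sizes of the networks merely add up.

The proof has four steps: (i) reduce the dimension, (ii) find points at which the derivatives are moderate, (iii) bound the volume of the resulting outputs, and (iv) count.

### 4.2. Reducing the Dimension

The following lemma is in the spirit of Forster's rank bound [10] and of the reweighting method of [7].

**Lemma 9** *Let $L$ be a real vector space of dimension $D$, and let $A_u:L\to\mathbb{R}^m$, $u\in\mathbb{F}_2^b$, be linear maps. There are $h,u\in\mathbb{F}_2^b$ with $h\cdot u=1$ and a subspace $L'\subseteq\mathbb{R}^m$ with $\dim L'\le16D/\sqrt K$ such that*
$$\operatorname{dist}(A_ux,L')^2\le2\sum_{w:\,h\cdot w=0}|A_wx|^2\qquad\text{for all }x\in L.$$

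**Proof** We may assume $D\ge1$. Let $\lambda=K^{-1/2}\le1/2$, let $V_u$ be the quadratic form $|A_ux|^2$, and let $E$ be any positive definite form on $L$. Identifying forms with matrices, consider, for positive definite $G$,
$$\Phi(G)=\operatorname{tr}(G^{-1}E)+\ln\det G+\lambda\sum_u\big(\ln\det(G+V_u)-\ln\det G\big).$$
The last sum is non-negative. The first two terms together tend to infinity when an eigenvalue of $G$ tends to $0$ or $\infty$. Hence $\Phi$ has a minimum. A change of basis alters $\Phi$ by a constant only, so we may assume that the minimum is attained at the identity $\mathbf 1$. The derivative vanishes there, which gives
$$\mathbf 1=E+\lambda\sum_uY_u,\qquad\text{where } Y_u=\mathbf 1-(\mathbf 1+V_u)^{-1}.\tag{1}$$
In the order of quadratic forms, $0\le Y_u\le\mathbf 1$ and $Y_u\le V_u$. Taking traces in (1) yields $\sum_u\operatorname{tr}Y_u\le D/\lambda$.

Choose $h$ and $u$ independently and uniformly. Let $\alpha_u$ be the number of eigenvalues of $V_u$ above 1. Then $\alpha_u\le2\operatorname{tr}Y_u$, and so $\mathbb{E}\,\alpha_u\le2D/(\lambda K)=2\lambda D$.

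Let $S_h=\lambda\sum_w(-1)^{h\cdot w}Y_w$, and let $\beta_h$ be the number of its eigenvalues below $-1/2$. By the orthogonality of characters,
$$\mathbb{E}\,\beta_h\le4\,\mathbb{E}\operatorname{tr}S_h^2=4\lambda^2\sum_w\operatorname{tr}Y_w^2\le4\lambda D.$$
The event $h\cdot u=1$ has probability $(1-1/K)/2\ge3/8$. Therefore some pair with $h\cdot u=1$ satisfies $\alpha_u+\beta_h\le16\lambda D$. Fix such a pair.

Put $G_h=E+\sum_{h\cdot w=0}V_w$. From (1) we get
$$\mathbf 1+S_h=E+2\lambda\sum_{h\cdot w=0}Y_w\le G_h.$$
Let $U$ be the subspace orthogonal to all eigenvectors counted by $\alpha_u$ and $\beta_h$. It has codimension at most $16\lambda D$, and on $U$ we have
$$V_u\le\mathbf 1\le2(\mathbf 1+S_h)\le2G_h.$$
Let $U'$ be the complement of $U$ which is orthogonal with respect to $G_h$, and let $L'=A_uU'$. For $x=x_1+x_2$ with $x_1\in U$ and $x_2\in U'$, we find
$$\operatorname{dist}(A_ux,L')^2\le V_u(x_1)\le2G_h(x_1)\le2G_h(x).$$
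Finally, let $E$ tend to 0. Along a subsequence, $h$, $u$ and $\dim L'$ are constant and the subspaces $L'$ converge. The limit has the required property. □

### 4.3. Volume Estimates

Given a circuit, we call a function of its inputs *$d$-simple* if it is a polynomial of degree at most $d$ in the values of the units. For a smooth map $\chi$ on an $m$-dimensional submanifold of $\mathbb{R}^k$, let $J\chi$ be the factor by which it scales $m$-dimensional volume.

**Lemma 10** *Consider a circuit of size $Z$ and type $\Delta\le d$ with $k\ge m$ inputs. Let $\chi:\mathbb{R}^k\to\mathbb{R}^q$ and $g:\mathbb{R}^k\to\mathbb{R}^{k-m}$ have $d$-simple coordinates. Let $\Sigma$ be a relatively open subset of $\{g=0\}$ on which $g'$ is surjective and $\|\chi\|<4$. Then*
$$\int_\Sigma J\chi\le2^q\,8^m\,d^Z.$$

**Proof** By the Cauchy–Binet formula, $J\chi\le\sum_FJ\chi_F$, where $\chi_F$ ranges over the at most $2^q$ selections of $m$ coordinates of $\chi$. Each $\chi_F$ takes values in a box of volume $8^m$. By the area formula, it suffices to show that a point $t$ has at most $d^Z$ regular preimages under $\chi_F|_\Sigma$.

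Take the values of all $Z$ units as unknowns. The $Z-k$ equations of the non-input units have independent gradients and define a graph over $\mathbb{R}^k$. On this graph, the $k$ equations $g=0$ and $\chi_F=t$ have an invertible derivative at each regular preimage. Hence Bézout's inequality applies. □

Networks may have huge derivatives. But a network which maps boxes into boxes cannot have them everywhere.

**Lemma 11** *For every parity tower there is a number $\Gamma$ with $\log\Gamma=O(K(\rho+S\log(\Delta S)))$ and the following property. For $j<r$ and $y\in e_j(z)$ there are a point $v\in Q_1(y)$ and, for each $u$, a branch $f_u$ of $\mathcal{N}_{j,u}$ and a point $y_u\in e_{j+1}(u\cdot z)$ such that*

*(i) $f_u(v)\in Q_2(y_u)$ for all $u$, and*

*(ii) $\mathbb{B}$ is covered by at most $\Gamma$ translates of $\{x\mid|Ax|\le1\}$, where $A:\mathbb{R}^m\to\mathbb{R}^{Km}$ has the components $f_u'(v)$.*

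**Proof** There are at most $(2^\rho\Delta^S)^K$ choices of $(f_u,y_u)_u$. For each choice, the points of $Q_1(y)$ satisfying (i) form a compact set. By (T1) these sets cover $Q_1(y)$, so one of them, say $U$, has volume at least $(2^\rho\Delta^S)^{-K}$.

Apply Lemma 10 with $k=m$, with $\chi(x)=(x-y,(f_u(x)-y_u)_u)$, and with $\Sigma=\{\|\chi\|<4\}\supseteq U$. The circuit has size at most $KS$. We obtain $v\in U$ with
$$\prod_{i=1}^m(1+\sigma_i^2)^{1/2}=J\chi(v)\le2^{(K+4)m}\Delta^{KS}(2^\rho\Delta^S)^K,$$
where the $\sigma_i$ are the singular values of $A$.

In an orthonormal basis of right singular vectors, enclose $\mathbb{B}$ in $[-1,1]^m$ and cut the $i$-th side into $\lfloor1+\sigma_i\sqrt m\rfloor$ equal parts. Each resulting cell lies in a translate of $\{x\mid|Ax|\le1\}$. The number of cells is at most $\prod_i(1+\sigma_i\sqrt m)\le(1+m)^{m/2}J\chi(v)$. □

The next lemma is a quantitative Sard theorem of the kind introduced by Yomdin [18]. We prove it because the dependence on the circuit size is essential here.

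**Lemma 12** *Let the coordinates of $\chi:\mathbb{R}^k\to\mathbb{R}^q$ be the values of distinct units in a circuit of size $Z$ and type $\Delta$. Assume that $\chi'$ is injective everywhere and that $\{\|\chi\|<4\}$ is bounded. Let $\pi$ be the projection onto the last $m<k$ coordinates, and put*
$$\omega(p)=\frac{\operatorname{vol}\,\pi\{\xi\mid|\chi'(p)\xi|\le1\}}{\operatorname{vol}\mathbb{B}}.$$
*For $M>0$, the set $\Omega=\{p\mid\|\chi(p)\|<4,\ \omega(p)<M\}$ satisfies*
$$\operatorname{vol}\pi(\Omega)\le M(\Delta Z)^{O(Z)}.$$

**Proof** Write $p=(x,t)$ with $t=\pi(p)$. Let $G=\chi'^{\top}\chi'$, and let $G_0$ be its principal submatrix for the coordinates $x$. Then $\omega^2=\det(\pi G^{-1}\pi^\top)=\det G_0/\det G$. Hence $\Omega$ is bounded and open, and the polynomial
$$\theta=(M^2\det G-\det G_0)\prod_{i=1}^q(16-\chi_i^2)$$
is positive on $\Omega$ and zero on its boundary.

By Sard's theorem, the map $\nabla_x\ln\theta:\Omega\to\mathbb{R}^{k-m}$ has a regular value $\zeta$. Put $g=\nabla_x\theta-\theta\zeta$ and $\Sigma=\Omega\cap\{g=0\}$. Then $g'$ is surjective on $\Sigma$. For $t\in\pi(\Omega)$, the function $\theta(x,t)\exp(-\zeta\cdot x)$ is positive on the bounded open slice $\{x\mid(x,t)\in\Omega\}$ and vanishes on its boundary. It therefore has an interior maximum, which gives a point of $\Sigma$. Thus $\pi(\Sigma)=\pi(\Omega)$.

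By the chain rule and induction along the circuit, the first partial derivatives of all unit values are $\Delta Z$-simple. Consequently $\theta$ is $3\Delta Z^2$-simple, and the coordinates of $g$ are $4\Delta Z^2$-simple.

In a tangent space of $\Sigma$, the ellipsoid $\{\xi\mid|\chi'\xi|\le1\}$ has volume $\operatorname{vol}\mathbb{B}/J\chi$. Its image under $\pi$ has volume at most $\omega\operatorname{vol}\mathbb{B}$. Hence $J\pi\le M\,J\chi$ on $\Sigma$. The area formula and Lemma 10 give
$$\operatorname{vol}\pi(\Omega)\le\int_\Sigma J\pi\le M\,2^q\,8^m(4\Delta Z^2)^Z.\qquad\square$$

### 4.4. Counting

**Proof of Theorem 8** Let $\Theta=rK(\rho+S\log(\Delta rKS))$. Choose $\Lambda$ such that $Q_1(y)\subseteq Q_\Lambda(0)$ for all code points $y$ of stage 0.

*A path through the tower.* Given $z_0\in X_0$, pick $y_0\in e_0(z_0)$ and let $L_0=\mathbb{R}^m$. For $j=0,\dots,r-1$ proceed as follows.

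1. Apply Lemma 11 to $y_j$. This gives $v_j$, $f_{j,u}$ and $y_{j,u}$. Write $A_{j,u}=f_{j,u}'(v_j)$ and $A_j=(A_{j,u})_u$.
2. Apply Lemma 9 to the restrictions of the $A_{j,u}$ to $L_j$. This gives $h_j$, $u_j$ and a subspace $L_{j+1}$.
3. Put $z_{j+1}=u_j\cdot z_j$ and $y_{j+1}=y_{j,u_j}$.

Let $H_j=\{w\mid h_j\cdot w=0\}$ and $B_j=(A_{j,w})_{w\in H_j}$. Since $\dim L_r\le(16/\sqrt K)^rm<1$, we have $L_r=\{0\}$.

*Few displacements remain.* Define $E_0=\Lambda\mathbb{B}$ and
$$E_{j+1}=\{A_{j,u_j}x\mid x\in E_j,\ |B_jx|\le1\}+\mathbb{B}.$$
We claim that $E_j$ is covered by at most $(19^m\Gamma)^j$ translates of $L_j+\mathbb{B}$. For $j=0$ this holds because $L_0=\mathbb{R}^m$.

By Lemma 11, each translate of $L_j+\mathbb{B}$ is covered by at most $\Gamma$ translates of $L_j+\{a\mid|A_ja|\le1\}$. Let $x$ and $\tilde x$ lie in one of the latter, with $|B_jx|\le1$ and $|B_j\tilde x|\le1$. Then $x-\tilde x=l+a$, where $l\in L_j$ and $|A_ja|\le2$. It follows that $|B_jl|\le4$, and Lemma 9 gives
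$$\operatorname{dist}\big(A_{j,u_j}(x-\tilde x),L_{j+1}\big)\le4\sqrt2+2<8.$$
So the contribution of this translate to $E_{j+1}$ lies in one translate of $L_{j+1}+9\mathbb{B}$. As $9\mathbb{B}$ is covered by $19^m$ unit balls, the claim follows. In particular, $E_r$ is covered by at most $M=(19^m\Gamma)^r=2^{O(\Theta)}$ unit balls.

*Few matrices share a record.* The *record* of $z_0$ lists, for all $j<r$,

- the vectors $h_j$ and $u_j$ and all branches $f_{j,u}$, and
- the matrices $w\cdot z_j$ and the points $y_{j,w}$ for $w\in H_j$.

The record determines a polynomial map $\chi(x_0,\dots,x_r)$ on $(\mathbb{R}^m)^{r+1}$ with the components
$$x_0/\Lambda,\qquad x_{j+1}-f_{j,u_j}(x_j),\qquad f_{j,w}(x_j)-y_{j,w}\qquad(j<r,\ w\in H_j).$$
It is computed by a circuit of size $O(rKS)$ and type $\Delta$. The first two groups of components form a triangular system. Therefore $\chi'$ is injective everywhere and $\{\|\chi\|<4\}$ is bounded. Let $\Omega$ be the set of Lemma 12, with $2M$ in place of $M$. It depends only on the record, and $\operatorname{vol}\pi(\Omega)\le2^{O(\Theta)}$.

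Take any $t\in Q_1(y_r)$ and let $p=(v_0,\dots,v_{r-1},t)$. By Lemma 11(i), $\|\chi(p)\|\le3$. If $|\chi'(p)\xi|\le1$, then
$$|\xi_0|\le\Lambda,\qquad|\xi_{j+1}-A_{j,u_j}\xi_j|\le1,\qquad|B_j\xi_j|\le1.$$
By induction, $\xi_j\in E_j$ for all $j$. Thus $\omega(p)\le M$, and we have shown that $Q_1(y_r)\subseteq\pi(\Omega)$. These boxes have volume $2^m$. By (T2), at most $2^{O(\Theta)}$ different matrices $z_r$ can occur with one record.

Moreover, the record and $z_r$ determine $z_0$. Indeed, $H_j$ and $u_j$ span $\mathbb{F}_2^b$, so $z_j$ can be recovered from $z_{j+1}$ and the $w\cdot z_j$ with $w\in H_j$. Hence each record belongs to at most $2^{O(\Theta)}$ matrices $z_0$.

*There are few records.* Once $h_j$ is fixed, the matrices $w\cdot z_j$ with $w\in H_j$ are determined by $b-1$ of them. This leaves $|X_{j+1}|^{b-1}=|X_j|/|X_{j+1}|$ possibilities. Given these matrices, each $y_{j,w}$ has at most $2^\rho$ possible values. The number of records is therefore at most
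$$K^{2r}\,\Delta^{rKS}\,2^{rK\rho}\prod_{j<r}\frac{|X_j|}{|X_{j+1}|}=2^{O(\Theta)}\,\frac{|X_0|}{2^\ell}.$$
Altogether $|X_0|\le2^{O(\Theta)}|X_0|/2^\ell$, that is, $\ell=O(\Theta)$. □

## 5. From Programs to Towers

The programs of Example 1 can be read as the instructions of a machine which works on many tapes in parallel.

**Lemma 13** *Let $R=b^r$ and assume $12rR^2+\ell R\le n$. There are injective maps $I_j:X_j\to\mathcal{I}_n$ with the following property. For all $j<r$ and $u\in\mathbb{F}_2^b$, some sequence of at most $6R^2$ of the four operators $T_{P,n}$ carries $I_j(z)$ to $I_{j+1}(u\cdot z)$ for every $z\in X_j$.*

**Proof** We call $s^k(0)$ position $k$. A *configuration* consists of an offset $o\ge0$, a cursor $i<R$, a matrix $x\in\mathbb{F}_2^{R\times\ell}$ and an accumulator $a\in\mathbb{F}_2^\ell$. Rows and columns are numbered from 0. The configuration denotes the interpretation which, for $t<\ell$ and $k<R$, contains

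- $data$ at position $o+tR+k$ iff $x_{k,t}=1$,
- $cur$ at position $o+tR+i$,
- $acc$ at position $o+tR+i$ iff $a_t=1$,

and nothing else. As long as no position reaches $n$, the programs act as follows.

| Program | Effect | Offset |
|---|---|---|
| $\mathsf{Right}$, for $i<R-1$ | $i$ becomes $i+1$ | $+1$ |
| $\mathsf{Left}$, for $i>0$ | $i$ becomes $i-1$ | $+2$ |
| $\mathsf{Add}$ | row $i$ is added to $a$ | $+1$ |
| $\mathsf{Store}$ | row $i$ is replaced by $a$, and $a$ by 0 | $+1$ |

The sequence $\mathsf{Add},\mathsf{Add},\mathsf{Add}$ adds row $i$ to $a$ and raises the offset by 3. The sequence $\mathsf{Right},\mathsf{Left}$ only raises the offset by 3, for every $i$.

Let $I_j(z)$ have cursor 0, accumulator 0, the matrix $z$ padded with zero rows, and an offset $o_j$, where $o_0=0$. Put $R'=b^{r-j-1}$. For each $k<R'$ we move the cursor to row $R-1$ and back. On the way out, at row $k+(\nu-1)R'$ for $1\le\nu\le b$, we execute $\mathsf{Add},\mathsf{Add},\mathsf{Add}$ if $u^\nu=1$, and $\mathsf{Right},\mathsf{Left}$ otherwise. On the way back, we execute $\mathsf{Store}$ at row $k$. This writes row $k$ of $u\cdot z$ into a row which no other trip reads. A last trip clears the rows from $R'$ on, using $\mathsf{Store}$.

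There are at most $R$ trips of at most $6R$ steps each. The offset grows by at most $12R^2$, and by an amount independent of $u$ and $z$. This defines $o_{j+1}$. All positions stay below $12rR^2+\ell R\le n$. □

**Proof of Theorem 6** We may assume $N\le n$, and hence $m\le n$. Choose
$$b=\big\lceil\sqrt{\log n\log\log n}\,\big\rceil,\qquad r=\Big\lfloor\frac{4\log n}{b}\Big\rfloor+1,\qquad\ell=\Big\lfloor\frac n{2R}\Big\rfloor,$$
where $R=b^r$. Then $r$, $K$ and $R$ are all at most $2^{O(\sqrt{\log n\log\log n})}$, so Lemma 13 applies for large $n$. Also $b\ge16$ for large $n$, which gives $(16/\sqrt K)^rm\le2^{-br/4}n<1$.

Composing cores along the sequences of Lemma 13 yields networks $F_{j,u}$ of size at most $6R^2N$ which map $C(I_j(z))$ into $C(I_{j+1}(u\cdot z))$. We now choose a scale $\varepsilon_j>0$ for each stage.

If $\varepsilon>0$, let $\varepsilon_j=\varepsilon$. If $\varepsilon=0$, first take $\varepsilon_r$ so small that the boxes of this radius around distinct code points are disjoint. Then, for $j=r-1,\dots,0$, take $\varepsilon_j$ so small that, for every $u$ and every code point $y$ of some $I_j(z)$, the branch of $F_{j,u}$ used at $y$ maps $Q_{\varepsilon_j}(y)$ into $Q_{\varepsilon_{j+1}}(F_{j,u}(y))$. This is possible because branches are continuous and there are finitely many conditions.

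Put $e_j(z)=e(I_j(z))/\varepsilon_j$ and $\mathcal{N}_{j,u}(x)=F_{j,u}(\varepsilon_jx)/\varepsilon_{j+1}$. In both cases this is a parity tower with $S=8R^2N$. Theorem 8 gives
$$\Big\lfloor\frac n{2R}\Big\rfloor=O\big(rK(\rho+R^2N\log(8\Delta rKR^2n))\big)\le2^{O(\sqrt{\log n\log\log n})}(\rho+N\log\Delta),$$
and the claim follows. □

Smooth units can be handled by approximation. Call a network *standard* if each non-input unit computes $\varphi(q)$, where $q$ is a polynomial of degree at most 2 in earlier values, and $\varphi$ is one of the following functions: the identity, the rectifier, the logistic function, $\tanh$, $\exp(-|t|)$, or the raised cosine, which is $(1+\cos t)/2$ on $[-\pi,\pi]$ and 0 elsewhere. This includes sigmoidal networks and Gaussian radial basis networks.

**Theorem 14** *There is a constant $c$ such that the following holds for all sufficiently large $n$. Suppose that the four programs have standard cores of size at most $N$ under one embedding of $\mathcal{I}_n$ with tolerance $\varepsilon>0$ and redundancy $\rho$. Let $W\ge4$ bound $1/\varepsilon$, the absolute values of all coefficients, and the absolute values of all units on inputs from the regions. Then*
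$$N\log\log W+\rho\ \ge\ n\cdot2^{-c\sqrt{\log n\,\log\log n}}.$$

**Proof** Each $\varphi$ is 1-Lipschitz. For $0<\gamma\le1/4$, it can be approximated within $\gamma$ on all of $\mathbb{R}$ by a piecewise polynomial whose degree and number of pieces are $O(\log(1/\gamma))$. This is trivial for the identity and the rectifier. For the others, use constants outside an interval of length $O(\log(1/\gamma))$. Cut this interval into parts of length at most 1, with cuts at $0$ and $\pm\pi$. On each part, $\varphi$ extends to a holomorphic function on the unit disc around the midpoint, bounded by an absolute constant. Its Taylor series therefore converges geometrically on the part.

Assume $N\le n$, and form $F_{j,u}$ and $S$ as in the previous proof. Replace every $\varphi$ by its approximation. If the arguments of some $q$ change by at most $\tau\le1$ from values bounded by $W$, then $q$ changes by at most $12N^2W^2\tau$. With $\kappa=13N^2W^2$, induction shows that on inputs from the regions the $i$-th unit changes by at most $\gamma\kappa^i$, as long as this is at most 1.

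For $\gamma=\kappa^{-S}/W$, all changes are at most $1/W\le\min(1,\varepsilon)$. The new networks thus land within $2\varepsilon$ of a correct code point. After scaling by $1/\varepsilon$, they form a parity tower of type $\Delta=O(S\log\kappa)$. Since $\log\Delta=O(\log n+\log\log W)$, the previous calculation completes the proof. □

The distributed embedding in the running example of [3] gives different predicates different coordinates. For embeddings of this kind, one program is enough. Let $P^*$ be the union of the four programs, where each clause of $P$ receives a new nullary atom $on_P$ as an additional body atom.

**Corollary 15** *Let an embedding for $P^*$ be the Cartesian product of an embedding of $\mathcal{I}_n$ and an embedding for the four atoms $on_P$, with the same tolerance. Then the bounds of Theorems 6 and 14 hold for a core of $P^*$, under the respective assumptions on the network.*

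**Proof** Clamp the inputs of the second factor to a code point of $\{on_P\}$ and ignore its outputs. The result is a core for $P$ under the first factor. □

## 6. The Role of the Assumptions

Neither $\Delta$ nor $\rho$ can be omitted from Theorem 6.

**Example 16** Pack $w\le n$ atoms into each coordinate. Each output unit can then select the correct one among $2^w$ constants. This gives $N=O(n/w)$ and $\log\Delta=w$.

Alternatively, a core can postpone all work. Let a code point consist of two integers, describing an initial interpretation and the sequence of programs applied so far. Any $n$ steps lead to the empty interpretation, at which point the code is reset. This gives $N=O(1)$, $\Delta=2$, $\varepsilon=0$ and $\rho=O(n)$. ⋆

It also matters that the embedding serves several programs.

**Proposition 17** *Let $T$ be the operator which an acyclic program induces on the first $n$ atoms. There is an embedding with $\varepsilon=\rho=0$ under which $T$ has a core of $O(\sqrt n)$ threshold, rectifier and linear units.*

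**Proof** By acyclicity, the value of the $i$-th atom after $i$ or more steps does not depend on the initial interpretation. So all interpretations reach one fixed point, and the edges from $I$ to $T(I)$ form a tree on $2^n$ nodes with this fixed point as root.

Number the children of each node $1,2,\dots$ by non-increasing size of their subtrees. Let $k=\lceil\sqrt n\,\rceil$, and call a number *large* if it is at least $2^k$. A child with a large number has at most a fraction $2^{-k}$ of its parent's subtree. Hence a path to the root contains at most $k$ large numbers.

A node is determined by the numbers $i_1,i_2,\dots$ on its path to the root. We encode it by
$$x=\sum_t\min(i_t,2^k)\,2^{-(k+1)t}$$
together with the list $y_1,\dots,y_k$ of the large numbers in order, padded with zeros. To apply $T$, remove the first $k+1$ binary digits of $x$, which takes $O(k)$ threshold and linear units. If the first digit $\beta$ was 1, also remove the first entry of the list. This is done by replacing $y_i$ with
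$$\max(0,\,y_i-2^n\beta)+\max(0,\,y_{i+1}-2^n(1-\beta)),$$
where $y_{k+1}=0$. □

Finally, the function symbol is needed.

**Proposition 18** *Fix $p$ unary predicates and a universe of $n$ constants. Consider all programs in which every atom has the variable $X$ as its argument. There is one embedding with $\varepsilon>0$ and $\rho=0$ under which all of them have linear cores of a size depending on $p$ only.*

**Proof** Such a program applies one map $g:\{0,1\}^p\to\{0,1\}^p$ to the truth values at every constant. Let $\iota$ be an injection of the interpretations into the integers. Encode $I$ by the vector $(\iota(g'(I)))_{g'}$, indexed by all such maps $g'$, with tolerance $1/4$. The core for $g$ copies coordinate $g'\circ g$ to coordinate $g'$. □

## 7. Further Work

A factor $2^{O(\sqrt{\log n\log\log n})}$ separates Theorem 6 from the propositional construction. We do not know whether it can be reduced to a power of $\log n$. It is also open whether Theorem 14 holds without any bound $W$, and whether the regions may be arbitrary disjoint convex sets.

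Example 16 suggests a more substantial question. Its codes are cheap to update, but a truth value can only be read by doing the postponed work. One would like to know whether codes of high redundancy can have small cores together with small networks for reading single atoms. Our results do not exclude this. Nor do they exclude small networks which take many passes for one inference step, or which err on some interpretations.

## 8. Related Work

The core method was introduced in [12], extended to acyclic first-order programs in [13], and made constructive and trainable in [3]. These papers give existence results and constructions for particular embeddings. Siegelmann and Sontag [17] simulate Turing machines with a fixed number of units, but a step of their networks manipulates only the tops of a few stacks.

Lower bounds for simulating automata are known for networks with binary states [1] and for recurrent models of bounded precision [4]. The latter rest on the number of bits in a state and weaken in proportion to the precision. Goldberg and Jerrum [11] treat real parameters by counting sign patterns. In such counts, dimension and number of operations are multiplied, which leads to bounds of order $\sqrt n$ when both are about $N$. Theorem 8 avoids this product. We know of no earlier nearly linear bound for explicit transition maps in which both the encoding and the precision are unrestricted.

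Square-root savings do occur for other tasks. Li, Reichman, Williams and Wu [14] pack bits into real numbers in order to compute the inner product modulo 2 with roughly $\sqrt n$ sigmoidal gates. There the result is a single bit, whereas a core has to produce the code of a whole interpretation.

Our tools have several predecessors. Lemma 9 combines a normalization with the orthogonality of characters, as Forster's proof [10] does. Normalizations of subspaces are used for rank bounds in [8]. The idea of giving up a few directions so that sampling preserves a quadratic form is taken from [7]. Large gaps between linear codes over different fields were exhibited by Lubetzky and Stav [15]. Lemma 12 belongs to the theory of near-critical values [18].

## 9. Conclusion

For cores which perform one inference step per pass, under embeddings in the sense of Definition 4, we have shown the following.

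(i) Four small acyclic programs with a common embedding need $n^{1-o(1)}$ units of bounded type, at any depth and precision, unless the redundancy is $n^{1-o(1)}$.

(ii) The same holds for sigmoidal and radial basis units if weights, activations and inverse tolerance are at most $2^{2^{n^{o(1)}}}$.

(iii) Grounding meets these bounds up to a factor $n^{o(1)}$.

(iv) Much smaller cores exist if the embedding is tailored to one acyclic program, or if the clauses have one variable and no function symbols.

Within this setting, a system which fixes its embedding and then learns programs with function symbols needs almost as many units as a propositional one.
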